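# A Short Proof of the Hellinger Accuracy of the NPMLE in Mixture of Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Guntuboyina (2021) showed that the nonparametric maximum likelihood estimator (NPMLE) for a mixture of linear regressions estimates the conditional density at a nearly parametric rate in Hellinger distance. We give a short proof that retains their dependence on the sample size, the dimension and the size of the support, and that has explicit constants. It uses no moment matching, polynomial approximation or metric entropy. Poisson summation bounds every density in the model by a finite mixture with fixed components. The likelihood is then bounded by a polynomial with nonnegative coefficients, and a union bound over its monomials finishes the proof. One argument covers both fixed and random designs. We also correct a factor of $\sqrt\sigma$ in the original fixed design rate, which makes that statement false for very large $\sigma$.

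**Keywords:** Hellinger distance, method of types, mixture of regression, nonparametric maximum likelihood estimator (NPMLE), Poisson summation.

## 1 Introduction

In a mixture of linear regressions, each observation has its own coefficient vector $\beta\in\mathbb R^p$, drawn from an unknown probability measure $G^*$. The response at covariate value $x$ is $x^\top\beta$ plus independent $N(0,\sigma^2)$ noise. Its density is therefore $f_x^{G^*}$, where

$$
f_x^G(y):=\int\frac1\sigma\,\phi\Big(\frac{y-x^\top\beta}{\sigma}\Big)\,dG(\beta)
$$

and $\phi$ is the standard normal density. We take $\sigma>0$ as known and write $\mathcal G$ for the set of probability measures on the ball $\{\beta:\|\beta\|\le R\}$. Given data $(x_1,y_1),\dots,(x_n,y_n)$, an NPMLE is any

$$
\hat G\in\operatorname*{argmax}_{G\in\mathcal G}\ \prod_{i=1}^n f_{x_i}^G(y_i). \tag{1}
$$

A maximizer exists because $\mathcal G$ is weakly compact and the likelihood is weakly continuous.

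The main theorem of Jiang and Guntuboyina (2021, Theorem 3), whom we cite as JG, is a finite-sample bound on the squared Hellinger error of $f^{\hat G}$ under a fixed, bounded design. The bound has order $n^{-1}(\log n)^{p+1}$ and is explicit in the other parameters. Our aim is to prove it by a simpler route.

JG follow the method developed for Gaussian location mixtures by Ghosal and van der Vaart (2001), Zhang (2009) and Saha and Guntuboyina (2020). They partition the ball into cells and use Carathéodory's theorem to match the moments of $G$ on each cell. They then bound the error of moment matching and discretize the resulting atoms and weights. This gives a metric entropy estimate, which is fed into a likelihood ratio argument. Random designs require a further bracketing estimate and an empirical process inequality.

Later work has modified parts of this scheme. Ma, Wu and Yang (2024) streamline Zhang's argument for univariate location mixtures. For logistic mixtures, Li, Zhang and Bing (2026) replace moment matching by Chebyshev approximation and then cover a set of polynomials. For location mixtures, Chen and Wu (2026), Jiang (2026) and Wang and Li (2026) improve the logarithmic factor, which we do not attempt. All of these arguments construct nets or brackets. Replacing the cells by a single Taylor expansion also has a price: it uses degree of order $R^2+\log n$, as in Wang and Li (2026), and so gives $R^{2p}$ where JG have $R^p$.

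The proof given here has two steps, both of which rely on positivity.

1. We move part of the noise into the coefficient vector and replace the resulting Gaussian integral by a lattice sum. The *relative* error is small, uniformly in $x$, $y$ and $G$. It follows that every $f^G$ lies below a nonnegative combination of a few fixed functions, with total mass close to one.

2. The likelihood is then bounded by a polynomial in the weights of this combination, with nonnegative coefficients. For each monomial we choose, before seeing the data, a measure that nearly maximizes it among those with large loss. Only these finitely many measures need to be compared with $G^*$.

Each device has a history. The lattice estimate in the first step is a form of the smoothing lemma of Micciancio and Regev (2007), and its application to Gaussian convolutions is familiar in lattice cryptography (Regev, 2009; Peikert, 2010). Hangelbroek and Ron (2010) and Naulet and Rousseau (2016) use Poisson summation to approximate functions by signed combinations of Gaussians on a grid. The second step adapts the method of types, in the form used for universal coding by Shtarkov (1987) and for portfolios by Ordentlich and Cover (1998). The final comparison with $G^*$ uses the square root of a likelihood ratio, as JG do. This is classical, as is the use of upper functions with mass close to one (Wong and Shen, 1995; Barron, Schervish and Wasserman, 1999). Our contribution is to combine these devices so that no entropy calculation is needed.

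Section 2 states the results and relates them to those of JG. Section 3 contains the proofs. The whole proof of the main bound is in Subsections 3.1 and 3.4, and the only result it quotes is the Poisson summation formula.

## 2 Hellinger Accuracy Results

Throughout, the pairs $(x_i,y_i)$ are independent, $x_i$ has a law $\mu_i$ supported on $\{x:\|x\|\le B\}$, and $y_i$ has conditional density $f_{x_i}^{G^*}$ for some $G^*\in\mathcal G$. With $H^2(f,g):=\int(\sqrt f-\sqrt g)^2$, the loss is

$$
\mathfrak H^2(G):=\frac1n\sum_{i=1}^n\int H^2\big(f_x^G,f_x^{G^*}\big)\,d\mu_i(x).
$$

When the $\mu_i$ are point masses, this is the fixed design loss of JG. When they are all equal, it is their random design loss.

Write $\operatorname{Log}z:=\max(1,\log z)$, and set

$$
M:=\frac{RB}{\sigma},\qquad m:=\max(1,M^p),\qquad L:=\operatorname{Log}\frac nm,\qquad
\delta_n^2:=\frac1n\max\big(L^{p+1},\,M^pL^{p/2+1}\big). \tag{2}
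$$

**Theorem 1** (Accuracy under a general design). *Let $C_p:=7(25p)^p$. For all $n\ge1$ and $R,B,\sigma>0$, the estimator (1) satisfies*

$$
\mathbb P\big\{\mathfrak H^2(\hat G)\ge C_p\epsilon^2\big\}\le e^{-n\epsilon^2}\quad\text{for every }\epsilon\ge\delta_n,
\qquad\text{and}\qquad
\mathbb E\,\mathfrak H^2(\hat G)\le C_p\delta_n^2 .
$$

The proof uses only that $\hat G\in\mathcal G$ has likelihood at least that of $G^*$.

JG express their fixed design rate as

$$
\epsilon_n^2:=\frac1n\max\bigg(\Big(\operatorname{Log}\frac n{\sqrt\sigma}\Big)^{p+1},\ M^p\Big(\operatorname{Log}\frac n{\sqrt\sigma\,M^p}\Big)^{p/2+1}\bigg). \tag{3}
$$

For $\sigma\le1$ we have $\delta_n\le\epsilon_n$, so Theorem 1 contains their Theorem 3. The same conclusion holds on a much larger range of $\sigma$.

**Theorem 2** (Fixed design, in the form given by JG). *Let the design be fixed, and suppose that $\sigma\le\max(e,n/m)$. Then, with $C:=2^{p+1}C_p$,*

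$$
\mathbb P\big\{\mathfrak H(\hat G)\ge t\epsilon_n\sqrt C\big\}\le e^{-nt^2\epsilon_n^2}\quad\text{for every }t\ge1,
\qquad\text{and}\qquad
\mathbb E\,\mathfrak H^2(\hat G)\le C\epsilon_n^2. \tag{4}
$$

*More generally, if $\sigma\le\max(e,n/m)^\alpha$ for some $0\le\alpha<2$, then (4) holds with $C:=(1-\alpha/2)^{-(p+1)}C_p$.*

JG state (4) without a restriction on $\sigma$, but some restriction is necessary. Changing the units of $y$ multiplies $\sigma$ and $R$ by a common factor. This leaves the loss and $M$ unchanged, yet it can reduce both logarithms in (3) to one. The next result shows that (4) already fails at $\alpha=2$.

**Proposition 1.** *Let $p=1$, $x_1=\dots=x_n=B=1$ and $R=\sigma=n^2$. Then $\epsilon_n^2=1/n$, whereas every sequence of estimators satisfies*

$$
n\sup_{G^*\in\mathcal G}\mathbb E\,\mathfrak H^2(\hat G)\to\infty .
$$

*Hence neither inequality in (4) holds for all $\sigma$ with a constant depending only on $p$.*

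The discrepancy comes from one step of JG's proof, which bounds $\int\sqrt{f_x^{G^*}(y)}\,dy$ by one, although this integral is at least $(2\pi)^{1/4}\sqrt\sigma$. The remedy is to delete $\sqrt\sigma$ from (3). The resulting rate is at least $\delta_n$, so Theorem 1 proves the corrected statement for every $\sigma$.

Their random design result needs no correction. It involves the additional quantity

$$
\beta_n^2:=\frac1n\max\bigg(\big(\operatorname{Log}[n(1+M)^2]\big)^{p+1},\ M^p\Big(\operatorname{Log}\frac{n(1+M)^2}{M^p}\Big)^{p/2+1}\bigg).
$$

**Theorem 3** (Random design). *Suppose that $\mu_1=\dots=\mu_n$. For all $\sigma>0$ and $t\ge1$,*

$$
\mathbb P\big\{\mathfrak H(\hat G)\ge t(\epsilon_n+\beta_n)\sqrt{C_p}\big\}\le e^{-nt^2(\epsilon_n+\beta_n)^2}
\qquad\text{and}\qquad
\mathbb E\,\mathfrak H^2(\hat G)\le C_p\beta_n^2 .
$$

This implies Theorem 4 of JG, with a smaller exceptional probability.

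## 3 Proofs

### 3.1 Proof of Theorem 1

We use the deterministic Theorem 4, proved in Subsection 3.4, with $L$ as in (2). It supplies functions

$$
u_x^G(y)=g_0(x,y)+\sum_{j=1}^D w_j(G)\,g_j(x,y)
$$

such that $u_x^G\ge f_x^G$ and $\int(u_x^G-f_x^G)\le5e^{-2L}$. Here the $g_j\ge0$ do not depend on $G$, the weights $w_j(G)$ lie in $[0,1]$, and $LD\le a\,n\delta_n^2$ with $a:=(25p)^p$.

*Proof of Theorem 1.* Fix $s>0$ and let $\mathcal A:=\{G\in\mathcal G:\mathfrak H^2(G)\ge s\}$. This set is not random, and we may assume that it is nonempty. Expanding the product gives

$$
U(G):=\prod_{i=1}^n\frac{u_{x_i}^G(y_i)}{f_{x_i}^{G^*}(y_i)}=\sum_k c_k\,w(G)^k .
$$

The sum runs over the $\binom{n+D}{D}$ monomials $w^k=w_1^{k_1}\cdots w_D^{k_D}$ of degree at most $n$. The coefficients $c_k\ge0$ depend on the data but not on $G$.

For each $k$, choose a nonrandom $G_k\in\mathcal A$ with $w(G_k)^k\ge\frac14\sup_{G\in\mathcal A}w(G)^k$. By (1) and $u^{\hat G}\ge f^{\hat G}$, we have $U(\hat G)\ge1$. Therefore, on the event $\hat G\in\mathcal A$,

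$$
1\le\sum_k c_k\,w(\hat G)^k\le4\sum_k c_k\,w(G_k)^k\le4\sum_kU(G_k).
$$

The last inequality holds because $c_kw(G_k)^k$ is one of the nonnegative terms of $U(G_k)$. Since the square root is subadditive,

$$
\mathbb P\{\hat G\in\mathcal A\}\le2\sum_k\mathbb E\sqrt{U(G_k)}. \tag{5}
$$

Now fix $G\in\mathcal A$. Subadditivity and the Cauchy–Schwarz inequality give, for $\|x\|\le B$,

$$
\int\sqrt{u_x^Gf_x^{G^*}}\le\int\sqrt{f_x^Gf_x^{G^*}}+\int\sqrt{(u_x^G-f_x^G)f_x^{G^*}}
\le1-\tfrac12H^2\big(f_x^G,f_x^{G^*}\big)+3e^{-L}.
$$

By independence and $1+z\le e^z$,

$$
\mathbb E\sqrt{U(G)}=\prod_{i=1}^n\iint\sqrt{u_x^G(y)f_x^{G^*}(y)}\,dy\,d\mu_i(x)\le\exp\big(3ne^{-L}-ns/2\big).
$$

By the binomial theorem, the number of terms in (5) satisfies

$$
\binom{n+D}{D}\le e^{LD}(1+e^{-L})^{n+D}\le\exp\big(2LD+ne^{-L}\big).
$$

Finally, (2) gives $\max(1,ne^{-L})\le m\le n\delta_n^2$. Together with $LD\le a\,n\delta_n^2$ and $a\ge25$, this yields

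$$
\mathbb P\{\mathfrak H^2(\hat G)\ge s\}\le2\exp\big(2LD+4ne^{-L}-ns/2\big)\le\exp\big(3a\,n\delta_n^2-ns/2\big). \tag{6}
$$

Taking $s=7a\epsilon^2$ with $\epsilon\ge\delta_n$ proves the tail bound. Integrating (6) over $s\ge6a\delta_n^2$ gives $\mathbb E\,\mathfrak H^2(\hat G)\le6a\delta_n^2+2/n\le7a\delta_n^2$. ∎

### 3.2 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The first assertion is the case $\alpha=1$ of the second. Put $\kappa:=1-\alpha/2\in(0,1]$. The hypothesis says that $\log\sqrt\sigma\le(1-\kappa)L$.

Both logarithms in (3) are at least $\operatorname{Log}(n/(m\sqrt\sigma))$, which is at least $\kappa L$. Indeed, this is trivial if $L=1$, and otherwise it follows from $L=\log(n/m)$. Hence $\delta_n^2\le\kappa^{-(p+1)}\epsilon_n^2$. Apply Theorem 1 with $\epsilon^2=\kappa^{-(p+1)}t^2\epsilon_n^2$. ∎

*Proof of Theorem 3.* Both logarithms in $\beta_n^2$ are at least $L$, so $\delta_n\le\beta_n$. Apply Theorem 1 with $\epsilon=t(\epsilon_n+\beta_n)$. ∎

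### 3.3 Proof of Proposition 1

This subsection plays no part in the upper bounds. The lower bound is known in a sharper form (see Chen and Wu, 2026, Theorem 18 and the discussion preceding it), and we include a standard argument for completeness.

We use the following form of Assouad's lemma (van der Vaart, 1998, Lemma 24.3). Let $f_\omega$, $\omega\in\{0,1\}^r$, be densities, let $P_\omega$ be the law of $n$ independent draws from $f_\omega$, and let $d$ be the Hamming distance. Suppose that $H^2(f_\omega,f_{\omega'})\ge\lambda\,d(\omega,\omega')$ for all $\omega,\omega'$, and that $\int\min(dP_\omega,dP_{\omega'})\ge c$ whenever $d(\omega,\omega')=1$. Then every estimator has squared Hellinger risk at least $r\lambda c/8$ at some $\omega$.

*Proof of Proposition 1.* Here $M=1$ and $n/\sqrt\sigma=1$, so $\epsilon_n^2=1/n$. After division by $\sigma$, the responses are independent draws from $G^**\phi$, where $G^*$ is an arbitrary probability measure on $[-1,1]$.

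Let $\nu$ be uniform on $[-1,1]$ and let $\bar f:=\nu*\phi$. Consider the linear map $Tv:=(v\,d\nu)*\phi$ on continuous functions $v$ on $[-1,1]$ with $\int v\,d\nu=0$. It satisfies $|Tv|\le\|v\|_\infty\bar f$, and it is injective because the Fourier transform of $\phi$ has no zeros. So for any fixed $r$, Gram–Schmidt gives $v_1,\dots,v_r$ with $\int Tv_j\,Tv_l/\bar f=\mathbf 1\{j=l\}$. Set

$$
dG_\omega:=\Big(1+n^{-1/2}\sum_{j=1}^r\omega_jv_j\Big)d\nu,\qquad f_\omega:=G_\omega*\phi .
$$

For large $n$, the factor in parentheses lies in $[1/2,2]$. Then $G_\omega$ is a probability measure and $2\bar f\le(\sqrt{f_\omega}+\sqrt{f_{\omega'}})^2\le8\bar f$. Since $\int(f_\omega-f_{\omega'})^2/\bar f=d(\omega,\omega')/n$, we obtain

$$
\frac{d(\omega,\omega')}{8n}\le H^2(f_\omega,f_{\omega'})\le\frac{d(\omega,\omega')}{2n}.
$$

When $d(\omega,\omega')=1$, the Cauchy–Schwarz inequality gives

$$
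\int\min(dP_\omega,dP_{\omega'})\ge\frac12\Big(\int\sqrt{f_\omega f_{\omega'}}\Big)^{2n}\ge\frac12\Big(1-\frac1{4n}\Big)^{2n}\ge\frac14 .
$$

The maximum risk is therefore at least $r/(256n)$ for all large $n$, and $r$ is arbitrary. This rules out the second inequality in (4). It also rules out the first, which on integration would give $\mathbb E\,\mathfrak H^2(\hat G)\le2C/n$. ∎

### 3.4 Domination Result: Theorem 4 and its proof

**Theorem 4.** *For every real $L\ge1$, there exist an integer*

$$
D\le(25p)^p\max\big(L,M\sqrt L\big)^p,
$$

*nonnegative measurable functions $g_0,\dots,g_D$ of $(x,y)$, and maps $w_1,\dots,w_D:\mathcal G\to[0,1]$ with the following property. For all $G\in\mathcal G$ and $\|x\|\le B$, the function $u_x^G:=g_0(x,\cdot)+\sum_{j=1}^Dw_j(G)g_j(x,\cdot)$ satisfies*

$$
f_x^G\le u_x^G\qquad\text{and}\qquad\int u_x^G(y)\,dy\le1+5e^{-2L}.
$$

For the proof, put

$$
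h:=(pL)^{-1/2},\qquad\Lambda:=h\mathbb Z^p,\qquad\eta:=e^{-2L},\qquad\rho:=e^{-4/h^2}=\eta^{2p}.
$$

Since $\eta\le1/4$, we have $4^p\rho\le\eta$.

We need the Poisson summation formula (Stein and Weiss, 1971, Chapter VII, §2). For a Schwartz function $\gamma$ on $\mathbb R^p$ with $\hat\gamma(\xi):=\int e^{i\xi^\top b}\gamma(b)\,db$, it reads

$$
h^p\sum_{b\in\Lambda}\gamma(b)=\sum_{k\in\mathbb Z^p}\hat\gamma(2\pi k/h). \tag{7}
$$

**Lemma 1.** *Let $\gamma$ be a Gaussian density on $\mathbb R^p$ with any mean and with covariance matrix $\succeq I/2$. Then $\big|h^p\sum_{b\in\Lambda}\gamma(b)-1\big|\le\eta$.*

*Proof of Lemma 1.* The term $k=0$ in (7) equals one. Since $|\hat\gamma(\xi)|\le e^{-\|\xi\|^2/4}$, the $k$th term has modulus at most $e^{-\pi^2\|k\|^2/h^2}\le\rho^{|k_1|+\dots+|k_p|}$. The terms with $k\ne0$ therefore contribute at most

$$
\Big(1+\frac{2\rho}{1-\rho}\Big)^p-1\le(1+3\rho)^p-1\le4^p\rho\le\eta. \qquad ∎
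$$

*Proof of Theorem 4.* The statement is invariant under the change of variables $(x,y,\beta)\mapsto(x/(2B),\,y/\sigma,\,2B\beta/\sigma)$. We may thus assume that $\sigma=1$, $\|x\|\le1/2$ and $\|\beta\|\le2M$.

Let $\phi_p$ be the $N(0,I)$ density on $\mathbb R^p$, and let $q_b(x,\cdot)$ be the $N(x^\top b,\,1-\|x\|^2)$ density on $\mathbb R$. Suppose that $b\sim N(\beta,I)$ and that $y$ given $b$ has density $q_b(x,\cdot)$. Then $(b,y)$ is jointly Gaussian, with $y\sim N(x^\top\beta,1)$ and $\operatorname{Cov}(b,y)=x$. Factoring the joint density in both orders gives

$$
\phi_p(b-\beta)\,q_b(x,y)=\phi(y-x^\top\beta)\,\gamma(b), \tag{8}
$$

where $\gamma$, the conditional density of $b$ given $y$, is Gaussian with covariance $I-xx^\top\succeq I/2$.

Define $w_b(G):=h^p\int\phi_p(b-\beta)\,dG(\beta)\in[0,1]$. Multiply (8) by $h^p$, sum over $b\in\Lambda$, apply Lemma 1 to $\gamma$, and integrate against $G$. This gives the first inequality below, and Lemma 1 applied to $\phi_p(\cdot-\beta)$ gives the second:

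$$
(1-\eta)f_x^G(y)\le\sum_{b\in\Lambda}w_b(G)\,q_b(x,y),\qquad\sum_{b\in\Lambda}w_b(G)\le1+\eta. \tag{9}
$$

It remains to absorb the distant lattice points into a single function. Let $\Lambda_0:=\{b\in\Lambda:\|b\|\le4M+8/h\}$. Counting the lattice points in the enclosing cube gives

$$
D:=|\Lambda_0|\le\big(8M\sqrt{pL}+16pL+1\big)^p\le(25p)^p\max\big(L,M\sqrt L\big)^p .
$$

Let $\psi$ be the $N(0,8I)$ density. For $b\in\Lambda\setminus\Lambda_0$ we have $\|b-\beta\|\ge\|b\|/2$ and $e^{-\|b\|^2/16}\le\rho$, so

$$
\phi_p(b-\beta)\le\phi_p(b/2)=8^{p/2}e^{-\|b\|^2/16}\,\psi(b)\le4^p\rho\,\psi(b)\le\eta\,\psi(b).
$$

Thus $w_b(G)\le\eta h^p\psi(b)$ for all such $b$ and all $G\in\mathcal G$. By (9),

$$
f_x^G(y)\le u_x^G(y):=\frac{\eta}{1-\eta}\sum_{b\in\Lambda}h^p\psi(b)\,q_b(x,y)+\sum_{b\in\Lambda_0}w_b(G)\,\frac{q_b(x,y)}{1-\eta}.
$$

This has the required form, with the first term as $g_0$. Each $q_b(x,\cdot)$ integrates to one. Hence Lemma 1 applied to $\psi$, together with (9) and $\eta\le1/4$, gives

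$$
\int u_x^G(y)\,dy\le\frac{\eta(1+\eta)+(1+\eta)}{1-\eta}\le1+5\eta. \qquad ∎
$$
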